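# Fast Rates for Extreme Multi-class Supervised Contrastive Representation Learning with Fewer Samples than Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised contrastive representation learning (CRL) forms tuples with $k$ negatives from one pool of $N$ points labeled by $R$ classes. The best known guarantees need at least $R$ points, and those that separate $R$ from the model complexity need $Rk$ points and degrade with the class-collision probability. We prove a relative deviation bound for the standard class-wise U-Statistic that holds for every class distribution. Let $\bar k=k/(1-\rho_{\max})$, where $\rho_{\max}$ is the largest class probability, and let $d$ measure the model complexity. Every representation with zero empirical risk then has risk $\mathcal O((\bar kd+\sqrt{dR})/N)$, so the sample complexity grows only as $\sqrt R$. Without any condition on the empirical risk, we obtain a uniform bound that improves each term of the main theorem of Hieu & Ledent (2026). We also prove matching lower bounds. In the realizable case, empirical risk minimization is optimal for each class distribution separately. In general, we determine the minimax excess risk over finite models up to universal constants, jointly in $N,R,k,d,\rho_{\max}$ and the optimal risk.

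## 1. Introduction

A contrastive loss rewards a representation for placing an anchor closer to a point of its own class than to points of other classes. In the supervised setting, all training tuples come from the same labeled pool and are therefore dependent. Hieu & Ledent (2025) handled this dependence with a class-wise U-Statistic $U_N^{\rm hl}$. Hieu & Ledent (2026) bounded its uniform deviation, up to logarithms and for $\rho_{\max}\le1/2$, by $\mathfrak C_N\sqrt{\max(k,R)/N}$, where $\mathfrak C_N$ is a Dudley integral of the loss class.

To separate $R$ from $\mathfrak C_N$, they introduced a second estimator. Their main result (Theorem 4.5 there) bounds its uniform deviation, with probability $1-\Delta$, by a multiple of

$$
\frac{\mathfrak C_N}{1-\tau}\sqrt{\frac kN}+\frac1{(1-\tau)^2}\sqrt{\frac{R\ln(R/\Delta)}N}+\frac{Rk}{(1-\tau)N}, \tag{1}
$$

where $\tau$ is the class-collision probability. The result requires $R\ge k$ and $N\gtrsim Rk$, and it concerns a surrogate of the contrastive risk. Their version for the contrastive risk itself carries a factor $(1-\rho_{\max})^{-k}$.

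All these bounds are vacuous when $N<R$. However, same-class pairs already appear when $N\approx\sqrt R$, by the birthday paradox. We determine how much can be learned from such pairs. The answer depends on the optimal risk: the required sample size grows as $\sqrt R$ when this risk is zero, and almost linearly in $R$ when it is of constant order. We identify the whole transition, together with the exact cost of the negatives.

## 2. Related Work

**Generalization in Supervised CRL:** The closest works are the two papers above. Our proofs use a device from Hieu & Ledent (2026): take pairs and negatives from different parts of the pool, then average over splits. Writing a U-Statistic as an average of independent sums goes back to Hoeffding (1963).

**Generalization with Independent Tuples:** Arora et al. (2019) and Lei et al. (2023) study i.i.d. tuples, and the latter obtain risk-dependent bounds for self-bounding losses. Li et al. (2026) and Whiteley (2026) show that bounds for InfoNCE-type losses need not worsen with $k$. In these models positive pairs are supplied to the learner, so they are never scarce.

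**Risk-dependent Rates:** For independent data, rates that improve with the optimal risk are classical (see Srebro et al., 2010), as are the lower bounds of Devroye & Lugosi (1995), whose construction we adapt in Lemma G.1. Our complexity measure is an exponential-moment variant of the offset Rademacher complexity of Liang et al. (2015).

**Estimation on Large Alphabets:** Our bias correction follows the idea of smoothed Good–Toulmin estimators (Orlitsky et al., 2016), and one of our lower bounds uses Poisson moment matching (Wu & Yang, 2019). Zeng et al. (2024) find related behavior for an average treatment effect with $R$ covariate categories. In their problem the categories cost between $R/(N\ln N)$ and $R/N$ in general, and $\sqrt R/N$ under effect homogeneity.

## 3. Preliminaries

### 3.1. Definitions and Notations

The pool $S$ consists of $N$ i.i.d. labeled points. A point has label $r\in[R]$ with probability $\rho_r\ge0$, and its input then has law $\mathcal D_r$ on $\mathcal X$. We assume $\rho_{\max}:=\max_r\rho_r<1$ and put $\bar{\mathcal D}_r:=\sum_{r'\ne r}\rho_{r'}\mathcal D_{r'}/(1-\rho_r)$. A representation $f\in\mathcal F$ has tuple loss

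$$
\ell_{\phi,f}(x,x^+,x_1^-,\dots,x_k^-):=\phi\Big(\big\{f(x)^\top[f(x^+)-f(x_i^-)]\big\}_{i=1}^k\Big).
$$

We normalize the losses to $[0,1]$ and write $\mathcal H:=\{\ell_{\phi,f}:f\in\mathcal F\}$. Suprema over $\mathcal H$ are assumed to reduce to countable ones.

**Definition 3.1 (Population and Empirical Risks).** Let $N_r$ be the number of class-$r$ points. Let $\Theta_r$ be the set of ordered tuples of distinct points of $S$ whose first two entries have label $r$ and whose last $k$ entries do not. Then

$$
\mathrm L_\phi(f):=\sum_r\rho_r\,\mathbb E_{\mathcal D_r^{\otimes2}\otimes\bar{\mathcal D}_r^{\otimes k}}[\ell_{\phi,f}],\qquad
U_N^{\rm hl}(f):=\sum_r\frac{N_r}N\cdot\frac1{|\Theta_r|}\sum_{t\in\Theta_r}\ell_{\phi,f}(t),
$$

where empty averages are zero. We put $\mathrm L^*:=\inf_{f\in\mathcal F}\mathrm L_\phi(f)$.

**Notations:** The symbols $\lesssim$ and $\asymp$ hide universal constants only. We use

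$$
\bar k:=\frac k{1-\rho_{\max}},\qquad \gamma_\alpha:=\sum_{r:\rho_r\le1/\alpha}\rho_r\le\frac R\alpha,\qquad \tau:=1-\sum_r\rho_r(1-\rho_r)^k.
$$

The Dudley integral in (1) is $\mathfrak C_N(\mathcal H):=\sup_T\int_{1/N}^1\sqrt{\ln2\mathcal N(\mathcal H,\epsilon,\mathrm L_2(T))}\,d\epsilon$, where $\mathcal N$ is the covering number and $T$ ranges over lists of $N$ tuples.

### 3.2. Contributions

(i) We prove fast rates for $U_N^{\rm hl}$, with a $\sqrt R$ sample complexity in the realizable case (Theorem 4.2).

(ii) We deduce a uniform bound for the contrastive risk that improves (1) and needs none of its assumptions (Theorem 4.3).

(iii) We show that the realizable rate is optimal for every class distribution (Theorem 4.4), and we find the minimax rate at every value of the optimal risk (Theorem 4.5).

| Result | Target | Error bound |
|---|---|---|
| Hieu & Ledent (2026), Thm. 4.1, for $\rho_{\max}\le\frac12$ | $\mathrm L_\phi$ | $\sqrt{d(k+R)/N}$ |
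| Hieu & Ledent (2026), Thm. 4.5 | surrogate | (1) |
| Hieu & Ledent (2026), Thm. I.4, for $\rho_{\max}\le\frac1{k+1}$ | $\mathrm L_\phi$ | $\sqrt{dk/N}+\sqrt{R/N}+Rk/N$ |
| Theorem 4.3 | $\mathrm L_\phi$ | $\sqrt{d\bar k/N}+R/N$ |
| Theorem 4.2, at zero empirical risk | $\mathrm L_\phi$ | $(d\bar k+\sqrt{dR})/N$ |

*Table 1. Bounds for a model with $2^d$ elements at fixed confidence. Logarithms are omitted from the earlier results.*

## 4. Main Results

### 4.1. Refined Analysis of the Class-wise Estimator

**Definition 4.1 (Offset Complexity).** With independent Rademacher signs $\sigma_i$, let

$$
\mathfrak D_N(\mathcal H):=\sup\ \ln\mathbb E_\sigma\sup_{h\in\mathcal H}\exp\Big(\sum_{i=1}^n(\eta\sigma_i-\eta^2)h(t_i)\Big),
$$

where the outer supremum is over $0\le n\le N$, tuples $t_1,\dots,t_n$ and $\eta\in(0,1]$.

By Lemma B.1, $\mathfrak D_N(\mathcal H)\le\ln|\mathcal H|$, and $\mathfrak D_N(\mathcal H)$ exceeds the worst-case metric entropy at scale $1/N$ by at most $2$. For bounded Lipschitz-parametrized models, it is therefore at most the number of parameters times a logarithm. Define

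$$
\varepsilon(\lambda,p):=\sqrt{\frac{\lambda\bar kp}N}+\frac{\bar kp}N+\min\Big\{\frac RN,\ \sqrt{\frac{\lambda R}N}+\frac{\sqrt{pR}}N\Big\},
$$

$$
\Psi_\rho(\lambda,p):=\frac{\bar kp}N+\inf_{\alpha\ge N}\Big\{\gamma_\alpha+\frac\alpha N\Big(\lambda+\frac pN\Big)\Big\}.
$$

**Theorem 4.2 (Fast Rates).** *Let $N,k,R,\rho$ be arbitrary and let $\lambda\in[0,1]$.*

*(a) Let $\Delta\in(0,1)$ and $p=2+\mathfrak D_N(\mathcal H)+\ln(1/\Delta)$. With probability at least $1-\Delta$, every $f\in\mathcal F$ with $U_N^{\rm hl}(f)\le\lambda$ satisfies*

$$
|U_N^{\rm hl}(f)-\mathrm L_\phi(f)|\lesssim\varepsilon(\lambda,p)\qquad\text{and}\qquad\mathrm L_\phi(f)\lesssim\Psi_\rho(\lambda,p).
$$

*(b) Let $p=2+\mathfrak D_N(\mathcal H)$. If $\mathrm L^*\le\lambda$ and $\hat f$ minimizes $U_N^{\rm hl}$, then*

$$
\mathbb E\,\mathrm L_\phi(\hat f)-\mathrm L^*\lesssim\varepsilon(\lambda,p)\qquad\text{and}\qquad\mathbb E\,\mathrm L_\phi(\hat f)\lesssim\Psi_\rho(\lambda,p).
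$$

Thus, when $\mathrm L^*=0$, expected risk $\epsilon$ is reached with $\mathcal O((\bar kp+\sqrt{pR})/\epsilon)$ points. The next result uses the same complexity measure as (1).

**Theorem 4.3 (Uniform Deviation).** *For all $N,k,R,\rho$ and $\Delta\in(0,1)$, with probability at least $1-\Delta$,*

$$
\sup_{f\in\mathcal F}|U_N^{\rm hl}(f)-\mathrm L_\phi(f)|\lesssim\Big(\mathfrak C_N(\mathcal H)+\sqrt{\ln(e/\Delta)}\Big)\sqrt{\frac{\bar k}N}+\frac RN.
$$

Since $1-\tau\le1-\rho_{\max}^2\le2(1-\rho_{\max})$, we have $\bar k\le2k/(1-\tau)$. For $R\ge k$, each of the three terms is therefore at most a constant times its counterpart in (1). The term $\sqrt{R/N}$ disappears, $Rk/N$ becomes $R/N$, and there is no dependence on $1-\tau$, which can be exponentially small in $k$ even when $\rho_{\max}\le1/2$.

**Example 4.1 (Balanced Classes).** If $\rho_r=1/R$, then $\gamma_\alpha=0$ for $\alpha>R$. Hence $\Psi_\rho(0,p)\lesssim kp/N+pR/N^2$, and $\mathcal O(kp/\epsilon+\sqrt{pR/\epsilon})$ points suffice in the realizable case.

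**Example 4.2 (Long Tails).** Let $\rho_r\propto r^{-a}$ with $a>1$. Then $\gamma_\alpha=\mathcal O_a(\alpha^{-(a-1)/a})$, uniformly in $R$. For $p\le N^{1/a}$, the choice $\alpha=(N^2/p)^{a/(2a-1)}$ gives

$$
\Psi_\rho(0,p)=\mathcal O_a\Big(\frac{kp}N+\Big(\frac p{N^2}\Big)^{\frac{a-1}{2a-1}}\Big).
$$

For $a=2$ and large $R$, the risk decays as $N^{-2/3}$, although the unseen classes have expected mass of order $N^{-1/2}$.

### 4.2. Optimality of the Rates

Fix an integer $d\ge1$. A *model* is a triple $(\mathcal X,\phi,\mathcal F)$ with $|\mathcal F|\le2^d$ and losses in $[0,1]$. For a set $\mathcal P$ of class distributions, define

$$
\mathfrak M(\mathcal P,\lambda):=\sup_{\text{models}}\ \inf_{\hat f}\ \sup_{\rho\in\mathcal P,\ (\mathcal D_r):\ \mathrm L^*\le\lambda}\big[\mathbb E\,\mathrm L_\phi(\hat f)-\mathrm L^*\big].
$$

The infimum is over possibly randomized learners with values in $\mathcal F$.

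**Theorem 4.4 (Optimality for Each Class Distribution).** *For every $\rho$,*

$$
\mathfrak M(\{\rho\},0)\asymp\min\Big\{1,\ \frac{\bar kd}N+\inf_{\alpha\ge N}\Big(\gamma_\alpha+\frac{\alpha d}{N^2}\Big)\Big\}.
$$

*The minimizer of $U_N^{\rm hl}$ attains this rate without knowing $\rho$.*

**Theorem 4.5 (Minimax Rate).** *Let $R\ge2$, $\vartheta\in(0,\frac12]$ and $\lambda\in[0,1]$. Let $\mathcal P$ consist of all $\rho$ on $[R]$ with $\rho_{\max}\le1-\vartheta$, and put $\Lambda:=\ln(e+\min\{R,N\lambda\}/d)$. Then*

$$
\mathfrak M(\mathcal P,\lambda)\asymp\min\Bigg\{1,\ \sqrt{\frac{\lambda kd}{\vartheta N}}+\frac{kd}{\vartheta N}+\frac{\sqrt{dR}}N+\min\Big\{\sqrt{\frac{\lambda R}{N\Lambda}},\ \frac R{N\Lambda}\Big\}\Bigg\}.
$$

For $R\ge d$, the cost of having many classes has three regimes. It is $\sqrt{dR}/N$ when $\lambda\le d/N$, it then grows as $\sqrt{\lambda R/(N\Lambda)}$, and it saturates at $R/(N\Lambda)$. By Theorem 4.2(b), minimizing $U_N^{\rm hl}$ attains this rate except for the factors $\Lambda$. Appendix F gains these factors by changing the class weights, using knowledge of $\lambda$.

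**Remark 4.6 (Scope of the Lower Bounds).** The lower bounds use the hinge loss and representations of dimension $\mathcal O(R)$. They apply to learners that select from $\mathcal F$, and hence also to the expected uniform deviation of any risk estimator. In particular, the factor $\sqrt{\bar k}$ in Theorem 4.3 is necessary for every $\rho$ (Lemma G.1). They do not exclude a milder dependence on $k$ for particular losses.

## 5. Conclusion

The class-wise U-Statistic concentrates jointly across classes, with no debiasing for collisions. It certifies representations of small empirical risk from far fewer points than classes. Its realizable rate is optimal for every class distribution, and a reweighting attains the minimax rate at every risk level. We leave open the corresponding rates for learners whose output may lie outside $\mathcal F$.

## A. Auxiliary Estimators

### A.1. Conventions

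In Appendices A–F, $\mathcal H$ may be any class of $[0,1]$-valued functions of tuples. Fix a real $p\ge\max\{2,\mathfrak D_N(\mathcal H)\}$. Except in Lemma B.1, we assume $N\ge34\bar kp$, since the upper bounds are trivial otherwise.

Write $\|Z\|:=(\mathbb EZ_+^p)^{1/p}$. This is subadditive and does not increase under conditional expectation. Moreover:

- **(N1)** If $\mathbb Ee^Z\le e^a$ with $a\ge0$, then $\mathbb P(Z>a+u)\le e^{-u}$, and so $\|Z\|\le a+p$.
- **(N2)** If $\mathbb P(\mathcal E)\le e^{-t}$, then $\|\mathbf 1_{\mathcal E}\|\le e^{-t/p}\le p/t$.
- **(N3)** $\mathbb EZ\le\|Z\|$ and $\mathbb P(Z>e\|Z\|)\le e^{-p}$.

We regard risks and estimators as measures on $\mathcal X^{k+2}$ and write $\mu h:=\int h\,d\mu$. The measures of $\mathrm L_\phi$ and $U_N^{\rm hl}$ are denoted $L$ and $U$. Conditioning on the positions of class $r$, for each $r$, shows that $\mathbb EU\le L$. For nonnegative measures, let

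$$
\operatorname{dev}_\eta(\mu,\mu'):=\sup_{h\in\mathcal H}\big(|\mu h-\mu'h|-\eta\,\mu'h\big)_+.
$$

This is convex, positively homogeneous and subadditive in $(\mu,\mu')$. For $\eta\le1$ we have $\mu'h\le2\mu''h+\operatorname{dev}_\eta(\mu',\mu'')$, and hence

$$
\operatorname{dev}_{3\eta}(\mu,\mu'')\le\operatorname{dev}_\eta(\mu,\mu')+2\operatorname{dev}_\eta(\mu',\mu'').
$$

We write $\mu\approx\mu'$ if $\|\operatorname{dev}_\eta(\mu,\mu')\|\lesssim p/\eta$ for all $\eta\in(0,1]$. By the above, a bounded number of such relations can be added or chained.

### A.2. Construction

Let $B$ be the last $\lceil N/2\rceil$ points of $S$. Let $\widehat Q_r$ be the uniform law on ordered $k$-tuples of distinct points of $B$ outside class $r$, or zero if there is no such tuple. Put $\mathcal E_B:=\{\widehat Q_r\ne0\text{ for all }r\}$.

Let $\nu:=N/8$ and draw $\kappa\sim\mathrm{Poi}(\nu)$ independently. Continue the first $\lfloor N/2\rfloor$ points of $S$ with fresh i.i.d. points, and let $A$ consist of the first $\kappa$ terms of this sequence. Then $A$ is independent of $B$, and its class counts $n_r$ are independent Poisson variables with means $x_r:=\nu\rho_r$. No fresh point is used on $\mathcal E_A:=\{\kappa\le N/2\}$. Since $\mathbb Ee^\kappa=e^{(e-1)\nu}$ and $N\ge68$,

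$$
\mathbb P(\mathcal E_A^c)\le\mathbb E[\kappa\mathbf 1_{\mathcal E_A^c}]/\nu=\mathbb P(\kappa+1>N/2)\le e^{-N/4}. \tag{2}
$$

Let $\widehat P_r$ be the uniform law on ordered pairs of distinct class-$r$ points of $A$, or zero if $n_r<2$. With $\widehat L_r:=\mathcal D_r^{\otimes2}\otimes\widehat Q_r$, define

$$
V:=\frac1\nu\sum_rn_r\,\widehat P_r\otimes\widehat Q_r,\qquad
W:=\mathbb E[V\mid B]=\sum_r\rho_r(1-e^{-x_r})\widehat L_r,\qquad
\widehat L:=\sum_r\rho_r\widehat L_r.
$$

As for $U$, we have $\mathbb E\widehat L\le L$.

### A.3. Discussion of the Proofs

We compare $U,V,W,\widehat L,L$ in this order. The number of negatives matters only through $B$. We cut $B$ at stopping times into blocks that supply valid negatives to all classes at once, which avoids any collision probability.

The number of classes matters through the weights $1-e^{-x_r}$. A rare class is down-weighted in $W$ by a factor of order $N\rho_r$, but it is still present. A multiplicative comparison of $V$ with $W$ therefore controls the total risk of the rare classes, even if most of them were never observed.

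## B. Relative Deviations of Independent Sums

**Lemma B.1.** *We have $0\le\mathfrak D_N(\mathcal H)\le N/4$, and:*

*(i) $\mathfrak D_N(\mathcal H)\le\ln|\mathcal H|$;*

*(ii) $\mathfrak D_N(\mathcal H)\le2+\sup_{|T|\le N}\ln\mathcal N(\mathcal H,1/N,\mathrm L_2(T))$;*

*(iii) the class $\mathcal G=\{(1+h)/4:h\in\mathcal H\}$ has $\mathfrak D_N(\mathcal G)\lesssim1+\mathfrak C_N^2(\mathcal H)$.*

*Proof.* The first claim follows from the case $n=0$ and from $\eta-\eta^2\le1/4$. For (i), bound the supremum by a sum and use $\mathbb Ee^{(\eta\sigma-\eta^2)a}\le e^{\eta^2a^2/2-\eta^2a}\le1$ for $a\in[0,1]$. For (ii), replacing $h$ by its nearest element in a $1/N$-cover changes the exponent by at most $2n/N\le2$.

For (iii), take a list $T$ of $1\le n\le N$ tuples. Repeat it $\lfloor N/n\rfloor$ times and pad it to a list $T'$ of length $N$. Then $\|\cdot\|_{\mathrm L_2(T)}\le\sqrt2\,\|\cdot\|_{\mathrm L_2(T')}$. Dudley's bound (Appendix H), cut off at $\sqrt2/N$, gives

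$$
\mathbb E\sup_{g\in\mathcal G}\sum_i\sigma_ig(t_i)\le a\sqrt n,\qquad a:=\tfrac{17}4(1+\mathfrak C_N(\mathcal H)).
$$

Since $g\in[\frac14,\frac12]$, flipping one sign changes this supremum by at most $1$, and the offset is at least $\eta^2n/4$. By the bounded differences inequality, the logarithm in Definition 4.1 is at most $\eta a\sqrt n+\eta^2n/8-\eta^2n/4\le2a^2$. ∎

**Lemma B.2.** *Suppose that one of the following holds:*

*(a) $\Sigma=\sum_i\mu_i$ is a finite sum of independent random measures of mass at most $1$, and $\bar n$ is the expected number of nonzero terms;*

*(b) $\Sigma=\sum_im_i\mu_i$ is a finite sum with fixed measures $\mu_i$ of mass at most $1$ and independent Poisson variables $m_i$, and $\bar n=\sum_i\mathbb Em_i$.*

*Then $\|\operatorname{dev}_\eta(\Sigma,\mathbb E\Sigma)\|\lesssim(1+\bar n/N)\,p/\eta$ for all $\eta\in(0,1]$.*

*Proof.* (a) Write $\mathfrak D=\mathfrak D_N(\mathcal H)$ and $\bar\Sigma=\mathbb E\Sigma$. First fix the $\mu_i$ and suppose that $n$ of them are nonzero. Independently for each $i$, draw a tuple from $\mu_i$, dropping the index with the remaining probability. Split the retained indices into at most $\lceil n/N\rceil$ groups of size at most $N$. Jensen's inequality and Definition 4.1 give

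$$
\mathbb E_\sigma\sup_h\exp\Big(\sum_i(\eta\sigma_i-\eta^2)\mu_ih\Big)\le e^{\mathfrak D(1+n/N)}.
$$

The count $n$ is a sum of independent indicators and $\mathfrak D/N\le1/4$. The right side therefore has expectation at most $e^{\mathfrak D(1+2\bar n/N)}$.

Let $F_\pm:=\sup_h\{\pm\eta(\Sigma-\bar\Sigma)h-\eta^2(\Sigma+\bar\Sigma)h\}$, and let $(\mu_i')$ be an independent copy of $(\mu_i)$. By Jensen's inequality and the symmetry under swapping $\mu_i$ with $\mu_i'$,

$$
\mathbb Ee^{F_\pm/2}\le\mathbb E\sup_h\exp\Big(\tfrac12\sum_i(\eta\sigma_i-\eta^2)\mu_ih+\tfrac12\sum_i(-\eta\sigma_i-\eta^2)\mu_i'h\Big).
$$

By Cauchy–Schwarz this is at most $e^{\mathfrak D(1+2\bar n/N)}$, so $\|F_\pm\|\le4p(1+\bar n/N)$ by (N1). Using $\Sigma h\le\bar\Sigma h+|\Sigma h-\bar\Sigma h|$, we obtain

$$
(1-\eta)|\Sigma h-\bar\Sigma h|\le2\eta\,\bar\Sigma h+\max\{F_+,F_-\}/\eta.
$$

Applying this with $\eta/4$ in place of $\eta$ proves (a).

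(b) Replace each $m_i$ by a sum of $l$ independent Bernoulli variables with mean $\mathbb Em_i/l$. Apply (a), let $l\to\infty$ and use Fatou's lemma. ∎

## C. Concentration of the Auxiliary Estimators

Assign the classes one at a time to whichever of two sets $I,J$ currently has less mass. The two masses never differ by more than $\rho_{\max}$, so we obtain a partition with

$$
\rho(I),\ \rho(J)\ge(1-\rho_{\max})/2. \tag{3}
$$

**Proposition C.1 (Negatives).** *For $\eta\in(0,1]$, we have $\|\operatorname{dev}_\eta(\widehat L,L)\|\lesssim\bar kp/(\eta N)$. Also, $\|\mathbf 1_{\mathcal E_B^c}\|\lesssim\bar kp/N$.*

*Proof.* Extend $B$ to an infinite i.i.d. sequence and cut it into consecutive blocks. A block ends as soon as it contains, for every $r$, at least $k$ points outside class $r$. The blocks are i.i.d. Let $t_{i,r}$ list the first $k$ inputs of block $i$ outside class $r$. It has law $\bar{\mathcal D}_r^{\otimes k}$, so

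$$
\mu_i:=\sum_r\rho_r\,\mathcal D_r^{\otimes2}\otimes\delta_{t_{i,r}}
$$

are i.i.d. probability measures with mean $L$. Let $\bar\mu_m$ be the average of the first $m$ of them. Let $M$ count the blocks completed within $B$, so that $\mathcal E_B=\{M\ge1\}$.

**(i) There are many blocks.** The pool $B$ contains $n_0:=\lfloor|B|/\lceil16\bar k\rceil\rfloor\ge N/(68\bar k)$ disjoint stretches of length $\lceil16\bar k\rceil$. By (3), a stretch contains on average at least $8k$ labels from each of $I$ and $J$. By Chebyshev's inequality, it contains at least $k$ from each with probability at least $2/3$. In that case, the block containing its first point ends inside it. With $m_0:=\lceil n_0/2\rceil$, Hoeffding's inequality gives $\mathbb P(M<m_0)\le e^{-n_0/18}$. By (N2), $\|\mathbf 1_{M<m_0}\|\lesssim\bar kp/N$, which proves the second claim.

**(ii) Averaging over orders.** Let $\mathcal S_B$ denote the unordered labeled sample $B$. Given $\mathcal S_B$, all orders are equally likely and $\mathcal E_B$ is determined. Swapping blocks $1$ and $i$ is an involution on the orders with $M=m\ge i$. Hence, on $\mathcal E_B$,

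$$
\mathbb E[\bar\mu_M\mid\mathcal S_B]=\mathbb E[\mu_1\mid\mathcal S_B]=\widehat L.
$$

Since $\operatorname{dev}_\eta$ is convex, and is at most $1$ for measures of mass at most $1$, we have everywhere

$$
\operatorname{dev}_\eta(\widehat L,L)\le\mathbb E\Big[\sup_{m\ge m_0}\operatorname{dev}_\eta(\bar\mu_m,L)+\mathbf 1_{M<m_0}\,\Big|\,\mathcal S_B\Big].
$$

**(iii) The supremum.** The measure $\bar\mu_{m+1}$ is the average of its leave-one-out means. By convexity, $\operatorname{dev}_\eta(\bar\mu_m,L)$ is a nonnegative reverse submartingale. Doob's inequality and Lemma B.2 bound the norm of the supremum by $2\|\operatorname{dev}_\eta(\bar\mu_{m_0},L)\|\lesssim p/(\eta m_0)$. ∎

**Proposition C.2 (Pairs).** *For $\eta\in(0,1]$, we have $\|\operatorname{dev}_\eta(V,W)\|\lesssim p/(\eta N)$.*

*Proof.* Condition on $B$ and put $\Sigma:=\sum_rn_r\mathbf 1_{n_r\ge2}\widehat L_r$, whose mean is $\nu W$. We show that $\nu V\approx\Sigma\approx\nu W$.

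**(i) Inputs.** Condition also on the counts. In each class with $n_r\ge2$, form $\lfloor n_r/2\rfloor$ disjoint consecutive pairs. Give each pair the measure

$$
\frac{n_r}{3\lfloor n_r/2\rfloor}\,\delta_{\rm pair}\otimes\widehat Q_r.
$$

These are at most $\kappa$ independent measures of mass at most $1$. Their sum has mean $\Sigma/3$, and its average over the orders within classes is $\nu V/3$. Lemma B.2 and convexity bound the conditional norm of $\operatorname{dev}_\eta(\nu V,\Sigma)$ by a multiple of $(1+\kappa/N)p/\eta$. Since $\|\kappa\|\le2\nu+p\lesssim N$ by (N1), we get $\nu V\approx\Sigma$.

**(ii) Counts of classes with $x_r>1$.** These classes contribute $\Sigma_1-\Sigma_2$ to $\Sigma$, where $\Sigma_1=\sum n_r\widehat L_r$ and $\Sigma_2=\sum\mathbf 1_{n_r=1}\widehat L_r$. Lemma B.2 applies to both with $\bar n\le\nu$, so $\Sigma_j\approx\mathbb E\Sigma_j$. Since $1+e^{-x}\le3(1-e^{-x})$ for $x>1$, we have $\mathbb E(\Sigma_1+\Sigma_2)\le3\,\mathbb E(\Sigma_1-\Sigma_2)$. Hence $\Sigma_1-\Sigma_2\approx\mathbb E(\Sigma_1-\Sigma_2)$.

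**(iii) Counts of classes with $x_r\le1$.** Realize $n_r$ as the number of arrivals in $[0,x_r]$ of a unit-rate Poisson process, whose second arrival time is $T_r$. Then

$$
n_r\mathbf 1_{n_r\ge2}=2\cdot\mathbf 1_{T_r\le x_r}+m_r,
$$

where, given $(T_r)$, the $m_r$ are independent Poisson variables with means $(x_r-T_r)_+$. By Lemma B.2(b), the contribution of these classes is $\approx\sum w_r\widehat L_r$, with $w_r:=2\cdot\mathbf 1_{T_r\le x_r}+(x_r-T_r)_+$. The $w_r$ are independent and lie in $[0,3]$, and on average at most $\nu$ of them are nonzero. By Lemma B.2(a), $\sum w_r\widehat L_r$ is $\approx$ its mean.

Adding (ii) and (iii) gives $\Sigma\approx\nu W$. ∎

## D. Bridging the Class-wise and Auxiliary Estimators

Let $\mathcal S$ denote the unordered labeled sample $S$, and put $\bar U:=\mathbb E[\mathbf 1_{\mathcal E_A}V\mid\mathcal S]$.

**Lemma D.1.** *We have $\bar U\le U$ as measures, and $\|\sup_h(U-\bar U)h\|\lesssim(R+\bar kp)/N$.*

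*Proof.* Fix $r$. Condition on $\mathcal S$, on $\kappa\le N/2$ and on the set of positions carrying label $r$. This determines $n_r$ and whether $\widehat P_r\otimes\widehat Q_r$ vanishes. The points inside and outside class $r$ remain in independent uniform orders. If $\widehat P_r\otimes\widehat Q_r$ does not vanish, its conditional mean is therefore the uniform law on $\Theta_r$. The weight of this law in $\bar U$ is at most

$$
\frac1\nu\mathbb E[n_r\mathbf 1_{\mathcal E_A}\mid\mathcal S]=\frac{N_r}N\cdot\frac{\mathbb E[\kappa\mathbf 1_{\mathcal E_A}]}\nu\le\frac{N_r}N.
$$

Thus $\bar U\le U$, and consequently $(U-\bar U)h\le1-\bar U1$. On $\mathcal E_B$, the mass of $V$ is at least $(\kappa-R)/\nu$. Since $\kappa/\nu$ has mean $1$ and is independent of $S$, (2) gives

$$
1-\bar U1\le R/\nu+e^{-N/4}+\mathbb P(\mathcal E_B^c\mid\mathcal S).
$$

Proposition C.1 completes the proof. ∎

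**Proposition D.2.** *Let $\eta\in(0,1/6]$. There are nonnegative random variables with $\|Z_0\|\lesssim\bar kp/(\eta N)+R/N$, $\|Z_1\|\lesssim p/N$ and $\|Z_2\|\lesssim\bar kp/N$ such that, for all $h\in\mathcal H$ and all $\alpha\ge N$,*

$$
|Uh-Lh|\le6\eta\,Uh+Z_0, \tag{4}
$$

$$
Lh\le2\gamma_\alpha+\frac{64\alpha}N(Uh+Z_1)+Z_2. \tag{5}
$$

*Proof.* We have $0\le(\widehat L-W)h\le\sum_r\rho_re^{-x_r}\le R/\nu$ and $Wh\le\widehat Lh\le2Lh+\operatorname{dev}_\eta(\widehat L,L)$. Therefore

$$
|Vh-Lh|\le3\eta\,Lh+\operatorname{dev}_\eta(V,W)+2\operatorname{dev}_\eta(\widehat L,L)+R/\nu. \tag{6}
$$

Replacing $V$ by $\mathbf 1_{\mathcal E_A}V$ on the left costs at most $\mathbf 1_{\mathcal E_A^c}$. Take conditional expectations given $\mathcal S$. By (2), Propositions C.1 and C.2, and Lemma D.1, we get $|Uh-Lh|\le3\eta Lh+Z_0/2$ with $Z_0$ of the stated size. Now $Lh\le Uh+|Uh-Lh|$ gives (4).

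If $\rho_r>1/\alpha$, then $1-e^{-x_r}\ge1-e^{-\nu/\alpha}\ge\nu/(2\alpha)$. Hence $\widehat Lh\le\gamma_\alpha+(2\alpha/\nu)Wh$. We also have

$$
Wh\le2Vh+2\operatorname{dev}_{1/2}(V,W),\qquad Lh\le2\widehat Lh+2\operatorname{dev}_{1/2}(\widehat L,L). \tag{7}
$$

Combining these, and using $Lh\le1$ outside $\mathcal E_A$,

$$
Lh\le2\gamma_\alpha+\frac{8\alpha}\nu\big(\mathbf 1_{\mathcal E_A}Vh+\operatorname{dev}_{1/2}(V,W)\big)+2\operatorname{dev}_{1/2}(\widehat L,L)+\mathbf 1_{\mathcal E_A^c}.
$$

Taking conditional expectations given $\mathcal S$ and using $\bar U\le U$ proves (5). ∎

## E. Proof of the Results on the Class-wise Estimator

*Proof of Theorem 4.2.* Choose $\eta=\min\{1/6,\sqrt{\bar kp/(\lambda N)}\}$, so that

$$
\eta\lambda+\frac{\bar kp}{\eta N}\lesssim\sqrt{\frac{\lambda\bar kp}N}+\frac{\bar kp}N. \tag{8}
$$

(a) By (N3), with probability at least $1-3e^{-p}\ge1-\Delta$ we have $Z_j\le e\|Z_j\|$ for $j=0,1,2$. Let $Uh\le\lambda$. Then (5) gives $Lh\lesssim\Psi_\rho(\lambda,p)$.

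Put $u:=\lambda+p/N$. If $u\ge R/N$, the minimum in $\varepsilon(\lambda,p)$ equals $R/N$, and the deviation bound follows from (4) and (8). If $u<R/N$, the choice $\alpha=\sqrt{RN/u}\ge N$ gives

$$
\Psi_\rho(\lambda,p)\le\frac{\bar kp}N+2\sqrt{\frac{uR}N}\le2\varepsilon(\lambda,p). \tag{9}
$$

Also $Uh\le u\le\sqrt{uR/N}$. Both $Uh$ and $Lh$ are then $\lesssim\varepsilon(\lambda,p)$, and so is their difference.

(b) Let $\hat h$ be the loss of $\hat f$. Then $\mathbb EU\hat h\le\inf_h\mathbb EUh\le\mathrm L^*\le\lambda$. Taking expectations in (4) and (5) gives

$$
\mathbb EL\hat h-\mathrm L^*\le6\eta\lambda+\mathbb EZ_0,\qquad\mathbb EL\hat h\lesssim\Psi_\rho(\lambda,p).
$$

Use (8) if $u\ge R/N$, and (9) otherwise. ∎

*Proof of Theorem 4.3.* For $g=(1+h)/4$, we have $(U-L)h=4(U-L)g-(U-L)1$. Apply Theorem 4.2(a), with $\lambda=1$ and $\Delta/2$, to the class $\mathcal G$ of Lemma B.1 and to the class $\{1\}$. In both cases $p\lesssim\mathfrak C_N^2(\mathcal H)+\ln(e/\Delta)$. Since the deviations are at most $1$, the term $\bar kp/N$ is absorbed by its square root. ∎

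## F. A Bias-corrected Estimator

For a parameter $D\ge1$ and $j\ge1$, define

$$
b(j):=\frac{2(-4D)^{j-1}j!}{(2j)!},\qquad\widetilde V:=\frac1\nu\sum_{r:n_r\ge2}\big(n_r-b(n_r)\big)\,\widehat P_r\otimes\widehat Q_r.
$$

We have $b(1)=1$ and $|b(j)|\le(4D)^{j-1}/(j-1)!\le K:=e^{4D}$. The cosine series gives $\sum_{j\ge1}b(j)x^j/j!=\sin^2(\sqrt{Dx})/D$. Hence

$$
\widetilde W:=\mathbb E[\widetilde V\mid B]=\sum_r\rho_r\big(1-\beta(x_r)\big)\widehat L_r,\qquad\beta(x):=e^{-x}\frac{\sin^2\sqrt{Dx}}{Dx},
$$

with $\beta(0)=1$. In particular, $W\le\widetilde W\le\widehat L$. Put $q:=3R/(D\nu)$.

**Lemma F.1 (Bias).** *For all $h\in\mathcal H$, we have $(\widehat L-\widetilde W)h\le\min\{q,(q\,\widetilde Wh)^{1/2}\}$.*

*Proof.* For $0<y<\pi$, pairing the terms $\pm l$ and using convexity gives

$$
\sin^{-2}y=\sum_{l\in\mathbb Z}(y-l\pi)^{-2}\ge y^{-2}+1/3.
$$

Thus $(\sin y/y)^2\le(1+y^2/3)^{-1}$. This also holds for $y\ge\pi$, because $\sin^2y\le1$. It follows that $\beta(x)(1+Dx/3)\le1$, that is,

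$$
\rho_r\beta(x_r)\le\frac3{D\nu}\big(1-\beta(x_r)\big).
$$

Summing over $r$ gives the bound $q$. Moreover, $(\rho_r\beta(x_r)\widehat L_rh)^2\le\frac3{D\nu}\rho_r(1-\beta(x_r))\widehat L_rh$, and Cauchy–Schwarz gives the second bound. ∎

**Lemma F.2 (Fluctuation).** *There is $Z\ge0$ with $\mathbb EZ\lesssim K^2Dp/N$ such that, for all $h\in\mathcal H$ and $\eta\in(0,1]$,*

$$
|\widetilde Vh-\widetilde Wh|\le\eta\,Wh+\frac1{4D}\min\Big\{Wh,\frac R\nu\Big\}+\operatorname{dev}_\eta(V,W)+Z.
$$

*Proof.* Split $b$ into positive and negative parts and write $\widetilde V=V-\Gamma_++\Gamma_-$, where

$$
\Gamma_\pm:=\frac1\nu\sum_{r:n_r\ge2}b(n_r)_\pm\,\widehat P_r\otimes\widehat Q_r.
$$

Given $B$, the measure $(\nu/K)\Gamma_\pm$ satisfies Lemma B.2(a) with $\bar n\le\nu$. Also,

$$
\mathbb E[\Gamma_\pm h\mid B]\le\frac K\nu\sum_r\mathbb P(n_r\ge2)\,\widehat L_rh\le K\min\{Wh,R/\nu\}.
$$

Apply that lemma to both parts with parameter $1/(8KD)$. ∎

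*Proof of the upper bounds in Theorems 4.4 and 4.5.* For Theorem 4.4, combine Theorem 4.2(b) with Lemma B.1(i).

For Theorem 4.5, note that $\bar k\le k/\vartheta$, and put $s:=\min\{R,N\lambda\}$. If $s<e^{10}d$, then $\Lambda\le11$ and Theorem 4.2(b) suffices. Otherwise take $p=2d$ and $D=\frac1{10}\ln(s/d)\asymp\Lambda$. Then $K^2D^2\le e^{10D}=s/d$, so in Lemma F.2

$$
\mathbb EZ\lesssim s/(DN)\le\min\{q,\lambda\}.
$$

Let $\tilde h$ minimize $\widetilde Vh$ and let $h^*$ minimize $Lh$. On $\mathcal E_A$, the learner can compute $\tilde h$ and outputs a corresponding representation. Otherwise it outputs any element of $\mathcal F$, at an expected cost of at most $e^{-N/4}\lesssim1/N$.

**Case $\lambda\ge q$.** Take $\eta$ as in (8). Arguing as for (6), Lemmas F.1 and F.2 give $|\widetilde Vh-Lh|\le3\eta Lh+Z'$ for all $h$, with $\mathbb EZ'\lesssim\bar kd/(\eta N)+q$. Since $\widetilde V\tilde h\le\widetilde Vh^*$, we get $L\tilde h-\mathrm L^*\le12\eta\lambda+4Z'$. Hence

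$$
\mathbb EL\tilde h-\mathrm L^*\lesssim\sqrt{\lambda\bar kd/N}+\bar kd/N+q.
$$

**Case $\lambda<q$.** Lemma F.2 with $\eta=1/4$ gives $|\widetilde Vh-\widetilde Wh|\le\frac12\widetilde Wh+Z''$ for all $h$, with $\mathbb EZ''\lesssim d/N+\lambda\lesssim\lambda$. Thus $\widetilde W\tilde h\le3\widetilde Wh^*+4Z''$. As $\mathbb E\widetilde Wh^*\le\mathbb E\widehat Lh^*\le\lambda$, we have $\mathbb E\widetilde W\tilde h\lesssim\lambda$. Lemma F.1 and Jensen's inequality give $\mathbb E\widehat L\tilde h\lesssim\lambda+\sqrt{q\lambda}\lesssim\sqrt{q\lambda}$. By (7),

$$
\mathbb EL\tilde h\lesssim\sqrt{q\lambda}+\bar kd/N.
$$

Since $q\asymp R/(N\Lambda)$, the two cases give the claimed bound. ∎

## G. Proof of the Lower Bounds

We use the hinge loss $\phi(v)=\min\{1,(1-\min_iv_i)_+\}$. The clipping at $1$ is inactive on all valid tuples below. The vectors $e_\bullet$ are orthonormal, and $H(\theta,\theta')$ is the Hamming distance.

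### G.1. The Cost of the Negatives

**Lemma G.1.** *For every $\rho$ and $\lambda\in[0,1]$,*

$$
\mathfrak M(\{\rho\},\lambda)\gtrsim\min\Big\{1,\sqrt{\lambda\bar kd/N}+\bar kd/N\Big\}.
$$

*Proof.* Take the partition (3), named so that $I$ contains a largest class. Then

$$
\frac{\bar k}8\le\sum_{r\in I}\frac{k\rho_r}{1-\rho_r}\le\bar k. \tag{10}
$$

For the left inequality, use the largest class if $\rho_{\max}\ge1/2$, and use (3) otherwise.

Each class $r$ has its own *easy* input. Each class $r\in J$ also has *hard* inputs $(r,i,u)$ with $i\in[d]$ and $u\in\{1,2\}$. For $\theta\in\{1,2\}^d$, call a hard input *misplaced* if $u\ne\theta_i$. For an input $x$ of class $r$, let

$$
f_\theta(x)=\begin{cases}e_r+e_0,&r\in I,\\ 3e_r+2\cdot\mathbf 1_{\{x\text{ misplaced}\}}\,e_0,&r\in J.\end{cases}
$$

An anchor from $J$ has margins at least $9-4$, so its loss is $0$. An anchor from $I$ has loss $1$ if some negative is misplaced, and loss $0$ otherwise. If the misplaced inputs have total probability $y$, the risk is therefore

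$$
F(y)=\sum_{r\in I}\rho_r\Big[1-\Big(1-\frac y{1-\rho_r}\Big)^k\Big].
$$

For $y\le1/(2\bar k)$ we have $y/(1-\rho_r)\le1/(2k)$, so (10) gives $\bar k/16\le F'(y)\le\bar k$.

Fix $\omega\le1/(2\bar k)$ and $\xi\in(0,1]$. Under the parameter $\theta$, a point of a class in $J$ is hard with probability $\omega/\rho(J)\le1$, and all other points are easy. A hard point has uniform $i$, and has $u=\theta_i$ with probability $(1+\xi)/2$. Then $f_{\theta'}$ misplaces mass

$$
\omega\big[(1-\xi)/2+\xi H(\theta,\theta')/d\big]\le\omega.
$$

Hence $\mathrm L^*\le\bar k\omega(1-\xi)/2$, and the excess risk of $f_{\theta'}$ is at least $\bar k\omega\xi H(\theta,\theta')/(16d)$. If the sample laws of neighboring parameters are within total variation $1/2$, Assouad's lemma gives the lower bound $\bar k\omega\xi/64$.

First take $\xi=1$ and $\omega=\frac12\min\{1/\bar k,d/N\}$. Then $\mathrm L^*=0$ and the total variation is at most $N\omega/d\le1/2$. This gives a bound of order $\min\{1,\bar kd/N\}$, which suffices when $\lambda\le\bar kd/N$.

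Otherwise take $\omega=\lambda/(2\bar k)$ and $\xi=\frac14\sqrt{d/(N\omega)}\le\frac12$. The Kullback–Leibler divergence between neighbors is

$$
\frac{N\omega}d\,\xi\ln\frac{1+\xi}{1-\xi}\le\frac{4N\omega\xi^2}d=\frac14.
$$

By Pinsker's inequality the total variation is below $1/2$. The resulting bound has order $\sqrt{\lambda\bar kd/N}$. ∎

### G.2. The Cost of the Classes

The remaining bounds use a second model. The inputs are $(r,i,u_1,u_2)\in[R]\times[d]\times\{0,1\}^2$, and class $r$ only produces inputs with first coordinate $r$. For $\theta\in\{1,2\}^d$, let

$$
f_\theta(r,i,u_1,u_2)=e_{(r,u_{\theta_i})}.
$$

Negatives are orthogonal to the anchor, so the loss is $\mathbf 1\{f_\theta(x)\ne f_\theta(x^+)\}$.

An *inert* class is a point mass and has risk $0$. A class of *group* $i$ and *type* $a\in\{1,2\}$ produces inputs with second coordinate $i$, with $u_a$ equal to a fixed bit $v_r$, and with $u_{3-a}$ a fair coin. Under $f_\theta$, such a class has risk $\frac12\mathbf 1\{\theta_i\ne a\}$. In our priors, $\theta$ is uniform and the bits $v_r$ are independent fair coins. The law of a single observation from a class then does not depend on its type.

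*Proof of the lower bound in Theorem 4.4.* Order the classes so that $\rho_1\le\dots\le\rho_R$. Let $T=\{1,\dots,t\}$ be the longest initial segment on which $\rho_r\le1/N$ and for which $N^2\sum_{r\in T}\rho_r^2\le d/2$. We claim that

$$
\inf_{\alpha\ge N}\big(\gamma_\alpha+\alpha d/N^2\big)\le3\rho(T)+2d/N. \tag{11}
$$

If $T$ contains every class with $\rho_r\le1/N$, take $\alpha=N$. Otherwise $\rho_{t+1}\le1/N$ and $d/2<N^2\rho_{t+1}(\rho(T)+1/N)$. For $\alpha>1/\rho_{t+1}$ we have $\gamma_\alpha\le\rho(T)$, and letting $\alpha\downarrow1/\rho_{t+1}$ proves (11).

Make the classes outside $T$ inert. Give each $r\in T$ an independent uniform group $i_r$ and the type $\theta_{i_r}$. Then $\mathrm L_\phi(f_\theta)=0$. For $r\in T$, the probability that some class of group $i_r$ is sampled at least twice is at most

$$
\frac{N^2}2\Big(\rho_r^2+\frac1d\sum_{r'\in T}\rho_{r'}^2\Big)\le\frac34.
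$$

Condition on groups and labels for which this does not happen. Then $\theta_{i_r}$ is independent of the data, so the learner gets it wrong with probability $1/2$. The expected risk is thus at least $\rho(T)/16$. Together with (11) and Lemma G.1, this proves the bound. ∎

**Lemma G.2.** *In the setting of Theorem 4.5, suppose that $s:=\min\{R,N\lambda\}\ge100d$. Then*

$$
\mathfrak M(\mathcal P,\lambda)\gtrsim\min\Big\{1,\sqrt{\frac{\lambda R}{N\Lambda}},\frac R{N\Lambda}\Big\}.
$$

*Proof.* Put $c=10^{-5}$, $D=\lceil\Lambda\rceil$ and

$$
z:=c\min\Big\{\frac1D,\sqrt{\frac{N\lambda}{RD}},\frac NR\Big\},\qquad z_j:=z+\frac{j^2}{16D}\le\frac D8\quad(0\le j\le D).
$$

It suffices to prove a lower bound of order $Rz/N$.

**(i) Moment matching.** Let $w_0=1$, and for $1\le j\le D$ let

$$
w_j:=2\binom{2D}{D+j}\Big/\binom{2D}D=2\prod_{l=1}^j\Big(1-\frac{2l-1}{D+l}\Big)\le2e^{-j^2/(2D)}.
$$

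Define probabilities $\pi_j\propto w_je^{z_j}z_j^{-2}$. Then $\pi_j\le\pi_j/\pi_0\le2z^2/z_j^2$. The difference operator of order $2D$ annihilates polynomials of degree below $2D$. Applying it on $\{-D,\dots,D\}$ to the even polynomial $j\mapsto z_j^{n-2}$ gives

$$
\sum_{j=0}^D(-1)^j\pi_je^{-z_j}z_j^n=0\qquad(2\le n\le D+1). \tag{12}
$$

**(ii) The prior.** Take two inert classes, each with intensity $N$. Put $m:=\lfloor(R-2)/d\rfloor$ classes in each of the $d$ groups, so that $R/2\le md\le R$. Any remaining classes have intensity $0$. Each class of group $i$ independently draws $j\sim\pi$ and receives intensity $z_j$. Its type is $\theta_i$ if $j$ is even and $3-\theta_i$ if $j$ is odd.

The class probabilities are the intensities divided by their sum $\Xi\ge2N$. No intensity exceeds $N$, so $\rho\in\mathcal P$.

**(iii) The parameter is hidden.** Suppose first that the sample size is $\mathrm{Poi}(\Xi)$. Given $\theta$, the classes then produce independent data. Consider a class of group $i$ that is observed $n$ times. If $n\le1$, the likelihood of its data does not depend on the type. If $2\le n\le D+1$, then by (12) both types have the same weight in this likelihood. In both cases the likelihood does not depend on $\theta_i$. Moreover,

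$$
\mathbb P(n\ge D+2)\le\sum_j\pi_j\frac{z_j^{D+2}}{(D+2)!}\le z^2\frac{(D/8)^D}{D!}\le z^2e^{-D}.
$$

Since $Rz^2\le c^2s$ and $e^{-D}\le d/s$, the sample laws of neighboring parameters are within total variation $mz^2e^{-D}\le c^2$.

The Poisson sample has at least $N$ points except with probability $2/N\le1/50$, and a learner can be run on its first $N$ points. By Assouad's lemma, the output $f_{\hat\theta}$ of any learner using $N$ points satisfies

$$
\mathbb EH(\hat\theta,\theta)\ge d\big[(1-c^2)/2-1/50\big]\ge0.4d.
$$

Hence $\mathbb P(H(\hat\theta,\theta)\ge d/4)\ge1/5$.

**(iv) Mistakes are costly.** Let $G$ be the total intensity of the classes that drew $j\ge1$. Then

$$
\mathbb EG\le R\sum_{j\ge1}2z^2/z_j\le53Rz^2D.
$$

By Markov's inequality, $G\le530Rz^2D$ with probability at least $9/10$. On this event $G\le530c\,Rz$ and $G\le530c^2N\lambda$. It follows that $\Xi\le2N+Rz+G\le3N$ and $\mathrm L^*\le\mathrm L_\phi(f_\theta)\le G/(2\Xi)\le\lambda$, so the distribution is admissible.

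Consider $2\Xi[\mathrm L_\phi(f_{\hat\theta})-\mathrm L_\phi(f_\theta)]$. Only the groups with $\hat\theta_i\ne\theta_i$ contribute to it. A class in such a group contributes $z$ if $j=0$, and at least $-z_j\ge z-2z_j$ otherwise. With probability at least $1/5-1/10$, the distribution is thus admissible and

$$
\mathrm L_\phi(f_{\hat\theta})-\mathrm L^*\ge\frac{zmd/4-2G}{2\Xi}\ge\frac{Rz}{60N}.
$$

The excess risk is always nonnegative, so some admissible distribution has expected excess risk at least $Rz/(600N)$. ∎

*Proof of the lower bound in Theorem 4.5.* It suffices to treat the four terms separately. Lemma G.1 with $\rho=(1-\vartheta,\vartheta,0,\dots,0)$ gives the first two. If $R=2$, the second term also dominates $\sqrt{dR}/N$.

For $R\ge3$, let $\epsilon=\frac12\min\{1,\sqrt{dR}/N\}$. Take two classes of probability $(1-\epsilon)/2$ and $R-2$ classes of probability $\epsilon/(R-2)$. If $\alpha\le(R-2)/\epsilon$, then $\gamma_\alpha\ge\epsilon$. Otherwise $\alpha d/N^2\ge Rd/(3\epsilon N^2)\ge\epsilon$. Theorem 4.4 therefore gives the third term.

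If $s\ge100d$, Lemma G.2 gives the fourth term. If $s<100d$, that term is at most $\sqrt{sR}/N\le10\sqrt{dR}/N$ and is already covered. ∎

## H. Classic Results

**Dudley's bound** (Bartlett et al., 2017, Lemma A.5; in this form, Hieu & Ledent, 2026, Appendix M). For a $[0,1]$-valued class $\mathcal H$, a list $T=(t_1,\dots,t_n)$ and $\epsilon_0>0$,

$$
\mathbb E\sup_h\sum_i\sigma_ih(t_i)\le4n\epsilon_0+12\sqrt n\int_{\min\{\epsilon_0,1\}}^1\sqrt{\ln2\mathcal N(\mathcal H,\epsilon,\mathrm L_2(T))}\,d\epsilon.
$$

**Bounded differences** (McDiarmid, 1989). If a function $F$ of $n$ independent variables changes by at most $1$ when one variable changes, then $\ln\mathbb Ee^{\eta(F-\mathbb EF)}\le\eta^2n/8$.

**Doob's inequality.** If $(Y_m)_{m\ge m_0}$ is a nonnegative reverse submartingale and $p>1$, then $\|\sup_mY_m\|_{\mathrm L_p}\le\frac p{p-1}\|Y_{m_0}\|_{\mathrm L_p}$.

**Assouad's lemma** (Tsybakov, 2009, Theorem 2.12 and its proof). Let $\theta$ be uniform on $\{1,2\}^d$. If the data laws of any two neighboring parameters are within total variation $t$, then every estimator satisfies $\mathbb EH(\hat\theta,\theta)\ge d(1-t)/2$.
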